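# PREDICTION INTERVALS FOR THE VALUE OF ARBITRARILY ESTIMATED TREATMENT POLICIES USING UNLABELED PROFILES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for assessing a treatment policy from the trial that produced it usually restrict the way the policy was fitted. This article shows that such restrictions can be removed in randomized trials with bounded outcomes, given some further patient profiles that have no outcomes and are not used in fitting. For any sequence of interim policies, a corrected G-computation estimator is within $\varepsilon$ of the value of the current policy at all but an expected $O(\varepsilon^{-4}\log n)$ of the first $n$ sample sizes. If the sample size is drawn uniformly between $n$ and $2n$, independently of the data, then $M$ unlabeled profiles yield prediction intervals of length $O(n^{-1/4}+M^{-1/2})$. At all sufficiently high confidence levels we prove a matching lower bound for the worst-case fitting method, including the dependence on the level. For a fixed sample size we obtain length $O(n^{-1/8})$, provided the outcomes satisfy a noise condition and the fitting method can be rerun. The optimal rate in that case is left open.

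*Key words and phrases:* Functional data analysis, G-computation, minimax lower bounds, non-regular inference, semi-supervised inference.

## 1. Introduction

A treatment policy based on brain scans or gene expression profiles is typically the product of a long analysis, involving registration, smoothing, choice of a model, and tuning. Trials that collect such profiles are expensive, so there is pressure to use every patient in that analysis. Before adopting the resulting policy $\hat d_n$, a clinician needs to know its value $V(\hat d_n)$, the mean outcome if the whole population followed it. No patients are then left for validation.

McKeague and Qian (2014) gave prediction intervals for $V(\hat d_n)$ when the policy comes from a functional regression model with finitely many parameters. They require a Donsker condition and a unique limiting fit that places no mass on the decision boundary. Their intervals performed poorly in simulations with the Lasso, and they noted the difficulty of justifying any such interval for the support vector machine of Zhao et al. (2012). The underlying question is whether the value of a policy can be determined from its own training outcomes without any knowledge of how well the fitting method behaves.

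Existing approaches impose structure on that method. Laber and Murphy (2011) and Chakraborty et al. (2014) handle non-regularity for linear rules of fixed dimension. Guarantees for cross-validation rely on stability (Devroye and Wagner (1979); Nachum et al. (2025)), as does the sequential method of Jia et al. (2024). Corrections for selection are available for specific rules applied to Gaussian estimates (Gupta et al. (2021); Andrews et al. (2024); Chen et al. (2025)). Testing each interim policy on later patients (Blum et al. (1999); Luedtke and van der Laan (2016)) needs no structure, but it estimates an average of the values of past policies. Kääriäinen (2005) uses unlabeled data to bound the error of a classifier through its disagreement with a validated one, which is informative only when the two mostly agree. On the negative side, Gastpar et al. (2024) exhibit learning algorithms whose error at a given sample size cannot be estimated from the training sample.

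In this paper we show that, for bounded outcomes, no condition on the behavior of the fitting method is needed. Two other ingredients take its place. The first is a sample of unlabeled profiles, such as those of the first patients to whom the policy will be applied. The second is some randomness, either in the sample size or in the outcomes; in the latter case we must be able to rerun the fitting method. Neither ingredient can be dropped.

For a sample size drawn uniformly between $n$ and $2n$, we solve the minimax problem. With $M$ unlabeled profiles and small $\alpha$, the shortest $100(1-\alpha)\%$ prediction interval available for every fitting method has length of order

$$\min\left\{1,\ \Big(\frac{\log(1/\alpha)}{\alpha n}\Big)^{1/4}+\Big(\frac{\log(1/\alpha)}{M}\Big)^{1/2}\right\}. \tag{1.1}$$

The first term in the sum remains even when the distribution of the profiles is known.

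Section 2 constructs the estimator, and Section 3 gives error bounds and prediction intervals. Section 4 contains the lower bounds. Examples and discussion follow in Sections 5 and 6, and the Appendix collects the assumptions and proofs.

## 2. Correcting G-computation via Interim Policies

A patient's record is $Z=(X,A,Y)\sim P$. The profile $X$ takes values in a Polish space $\mathcal X$, such as $C[0,1]$, and has distribution $P_X$. The treatment $A=\pm1$ is assigned by a fair coin, and the outcome $Y$ lies in $[0,1]$. With $Q(x,a)=E(Y|X=x,A=a)$, the value of a policy $d:\mathcal X\to\{-1,1\}$ is

$$V(d)=E\,Q(X,d(X))=E\big[2Y1_{A=d(X)}\big]. \tag{2.1}$$

Let $\hat d_j$ be the policy proposed after seeing the records $Z_1,\dots,Z_j$. It may depend on them in any way. We also have unlabeled profiles $X_1',\dots,X_b'$ from $P_X$, which are not used to construct the policies. These requirements are stated formally as (A1) and (A2) in the Appendix.

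The G-computation estimator replaces $Q$ in (2.1) by a working model and averages over profiles. We need the model only at the unlabeled profiles, so we represent it as a table $F(l,a)$, with $l=1,\dots,b$ and $a=\pm1$. Put

$$\langle F,F'\rangle=\frac1b\sum_{l=1}^b\sum_{a=\pm1}F(l,a)F'(l,a),\qquad \phi_d(l,a)=1_{a=d(X_l')}.$$

Then $\|\phi_d\|=1$, and $\langle F,\phi_d\rangle$ is the G-computation estimate of $V(d)$.

We start from a fixed working model $Q_0$, and let $\rho>0$ be any number such that

$$E[Q(X,A)-Q_0(X,A)]^2\le\rho^2. \tag{2.2}$$

The choice $Q_0\equiv1/2$, $\rho=1/2$ is always valid.

Fix an accuracy $\varepsilon>0$, and put $\eta=\varepsilon/4$ and $\psi(u)=\operatorname{sign}(u)(|u|-\eta)_+$. Divide the patients into consecutive blocks $B_r=\{(r-1)b+1,\dots,rb\}$. Set $F_1(l,a)=F_2(l,a)=Q_0(X_l',a)$, and for $r=1,2,\dots$ proceed as follows.

1. For $j\in B_r$, estimate $V(\hat d_j)$ by $\hat V_j=\langle F_r,\phi_{\hat d_j}\rangle$.
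2. Draw $j_r$ uniformly from $B_r$, and write $d=\hat d_{j_r}$.
3. When block $B_{r+1}$ is complete, compute $\tilde V_r=b^{-1}\sum_{i\in B_{r+1}}2Y_i1_{A_i=d(X_i)}$ and set

$$F_{r+2}=F_r+\psi\big(\tilde V_r-\langle F_r,\phi_d\rangle\big)\phi_d. \tag{2.3}$$

The estimate $\hat V_j$ uses no outcome that was unavailable to $\hat d_j$. The table need not converge to $Q$. The method works because each error that is detected moves the table closer to $Q$, and this can happen only a limited number of times.

The step (2.3) is the passive-aggressive update of Crammer et al. (2006). Similar potential arguments are used in private query release (Hardt and Rothblum (2010)) and in multicalibration (Hébert-Johnson et al. (2018)). Here the interim policies supply the directions of correction.

## 3. Assessing an Arbitrary Policy

Our first result bounds the expected number of sample sizes at which the assessment is inaccurate. We write $\mathrm P$ for probability over all the data and all auxiliary randomization, and $c,C$ for positive absolute constants.

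**Theorem 1.** *Suppose* (A1), (A2) *and* (2.2) *hold. For all $n,b\ge1$ and $\varepsilon>0$,*

$$\sum_{j=1}^n\mathrm P\big(|\hat V_j-V(\hat d_j)|>\varepsilon\big)\le\frac{13b\rho^2}{\varepsilon^2}+7n\,e^{-b\varepsilon^2/40}. \tag{3.1}$$

**Remark 1.** Let $\varepsilon\le1$, put $s=n\varepsilon^4/\rho^2$, and take $b=\lceil40\varepsilon^{-2}\log(2+s)\rceil$. Then (3.1), together with the trivial bound when $s\le 1$, gives

$$\frac1n\sum_{j=1}^n\mathrm P\big(|\hat V_j-V(\hat d_j)|>\varepsilon\big)\le C\,\frac{\log(2+s)}{1+s}. \tag{3.2}$$

With $Q_0\equiv1/2$ and $\rho=1/2$, the expected number of inaccurate assessments is at most $C\varepsilon^{-4}\log(2+n\varepsilon^4)$. The sample sizes at which they occur may depend on $P$.

We next consider a prescribed sample size $n$. Suppose $\hat d_n$ is produced by a *learner*, meaning a possibly randomized map from records to policies, that we can rerun.

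A *synthetic record* consists of a fresh unlabeled profile, a fair coin for the treatment, and an outcome simulated from a fixed conditional distribution. Let $P_0$ denote its law. Our noise condition, (A3), is that the chi-squared divergence of $P_0$ from $P$ is at most some $\kappa\ge1$. For example, suppose $Y$ is binary with $\gamma\le Q\le1-\gamma$, and the synthetic outcome is a fair coin. The divergence is then $E[4Q(1-Q)]^{-1}-1$, so (A3) holds with $\kappa=[4\gamma(1-\gamma)]^{-1}$.

Number the patients in random order, fix an integer $1\le K\le n/2$, and draw $J$ uniformly from $\{1,\dots,K\}$. Generate synthetic records $Z_1^0,\dots,Z_K^0$. For $j<J$, let $d_j$ be the output of the learner on

$$Z_1,\dots,Z_j,\quad Z^0_{j+1},\dots,Z^0_J,\quad Z_{J+1},\dots,Z_n, \tag{3.3}$$

presented in a fresh random order, and let $d_J=\hat d_n$. Apply the procedure of Section 2 to the policies $d_1,\dots,d_J$ and the records $Z_1,\dots,Z_J$. Call the final estimate $\check V_n$.

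**Theorem 2.** *Suppose* (A1), (A3) *and* (2.2) *hold, and $b+K$ independent unlabeled profiles are available. For every learner and every $\varepsilon>0$,*

$$\mathrm P\big(|\check V_n-V(\hat d_n)|>\varepsilon\big)\le\frac{13b\rho^2}{K\varepsilon^2}+7e^{-b\varepsilon^2/40}+K\sqrt{\frac{\kappa}{2n}}.$$

**Remark 2.** At a fixed sample size, (A3) cannot be omitted. The following example is of the type used by Gastpar et al. (2024). Let $X$ and $\theta$ be uniform on $\mathbb F_2^{n+1}$, and let $Y=1_{A=(-1)^{\theta\cdot X}}$. With probability above $1/2$ the $n$ profiles are linearly independent, leaving two equally likely values of $\theta$. The policy built from one of them has value $1$ or $1/2$ with equal posterior probabilities. Hence every estimator, even one that knows $P_X$, errs by at least $1/4$ with probability at least $1/4$ for some $\theta$.

**Prediction intervals.**

For $0<\alpha<1$, define

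$$\varepsilon(K,\alpha)=6\Big(\frac{\rho^2\log(14/\alpha)}{\alpha K}\Big)^{1/4},\qquad b(\varepsilon,\alpha)=\Big\lceil\frac{40\log(14/\alpha)}{\varepsilon^2}\Big\rceil .$$

Suppose $\varepsilon(K,\alpha)\le\varepsilon\le1$ and $b=b(\varepsilon,\alpha)$. Then $b\le41\varepsilon^{-2}\log(14/\alpha)$, and so

$$\frac{13b\rho^2}{K\varepsilon^2}+7e^{-b\varepsilon^2/40}\le\frac{533}{1296}\alpha+\frac\alpha2<\alpha. \tag{3.4}$$

First let the sample size $N$ be uniform on $\{n_0+1,\dots,n_0+K\}$, independently of the data. We start the procedure after patient $n_0$, which (A2) permits. By Theorem 1 and (3.4),

$$\hat V_N\pm\varepsilon \tag{3.5}$$

contains $V(\hat d_N)$ with probability at least $1-\alpha$. When $K=n_0=n$, we obtain length $O(n^{-1/4})$ from $O(n^{1/2})$ unlabeled profiles.

For a fixed sample size, take $K=\lfloor\alpha\sqrt{n/(2\kappa)}\rfloor$, $\varepsilon=\varepsilon(K,\alpha/2)$ and $b=b(\varepsilon,\alpha/2)$, with $n$ large enough that $K\ge1$ and $\varepsilon\le1$. By Theorem 2, $\check V_n\pm\varepsilon$ contains $V(\hat d_n)$ with probability at least $1-\alpha$. For fixed $\alpha$ and $\kappa$ its length is $O(n^{-1/8})$, and it also uses $O(n^{1/2})$ unlabeled profiles.

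**Remark 3.** Any preliminary estimate, such as the locally efficient estimate in McKeague and Qian (2014), can be replaced by the nearest point of one of these intervals. Whenever the interval covers, this does not increase the error and caps it at the length of the interval. Root-$n$ accuracy in regular problems is therefore retained on an event of probability at least $1-\alpha$.

## 4. Limits to the Accuracy of Assessment

The next result shows that (3.2) is sharp, including its logarithmic factor. The estimator is allowed to know both the learner and $P_X$.

**Theorem 3.** *Let $P_X$ have no atoms, let $0<\rho\le1/2$ and $0<\varepsilon\le\rho/200$, and put $s=n\varepsilon^4/\rho^2$. Let $N$ be a constant or a random variable in $\{1,\dots,n\}$, independent of the data. There are a learner and a finite family $\mathcal P$ such that every estimator $\bar V$ based on $N$ records and any number of unlabeled profiles satisfies*

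$$\max_{P\in\mathcal P}\mathrm P\big(|\bar V-V(\hat d_N)|>\varepsilon\big)\ge c\,\frac{\log(2+s)}{1+s}.$$

*Each $P\in\mathcal P$ has profile distribution $P_X$, has binary outcomes with $1/4\le Q\le3/4$, and satisfies* (A1) *and* (2.2) *with $Q_0\equiv1/2$.*

**Remark 4.** In the proof, the treatment effect has many weak points of impact, hidden among exponentially many candidates. The learner selects a candidate for which the evidence is borderline. In sparse regression, all the components can become identifiable at nearly the same sample size (Reeves et al. (2019)), and borderline candidates are then rare. The main work is to construct a prior for which this does not happen.

The number of unlabeled profiles used in Section 3 is also of the right order for the random sample size.

**Theorem 4.** *Let $\mathcal X$ be uncountable and $0<\varepsilon\le1/10$. There is a learner with the following property. For any sample size $N$, fixed or independent of the data, every estimator $\bar V$ based on $N$ records and $M\ge0$ unlabeled profiles satisfies*

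$$\sup_P\mathrm P\big(|\bar V-V(\hat d_N)|>\varepsilon\big)\ge\tfrac18e^{-30M\varepsilon^2}.$$

*The supremum is over $P$ satisfying* (A1) *with binary outcomes and $Q(x,a)=1/2+a/4$.*

To combine these results, let $N$ be uniform on $\{n+1,\dots,2n\}$, independently of the data, and suppose $M\ge1$ unlabeled profiles are available. For a given learner, take the infimum of the non-random lengths of intervals that cover $V(\hat d_N)$ with probability at least $1-\alpha$ under every $P$ satisfying (A1). Let $\ell(n,M,\alpha)$ be the supremum of this quantity over all learners.

**Corollary 1.** *Let $\mathcal X$ be uncountable. There is an absolute constant $\alpha_0>0$ such that, for all $n,M\ge1$ and $0<\alpha\le\alpha_0$, the length $\ell(n,M,\alpha)$ is within absolute constant factors of* (1.1).

## 5. Examples

Our intervals apply to policies from the FAME, point impact and area impact models considered by McKeague and Qian (2014). The best fit need not be unique or decisive, and no condition on the sample paths is needed. They apply equally to the Lasso, the fused Lasso, and outcome weighted learning with a Gaussian kernel, with any data-driven tuning. Since Theorem 1 does not rerun anything, it also covers interim policies chosen by an analyst who inspects the data freely.

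The usual estimators have no comparable guarantee. If $P_X$ has no atoms, a learner can set $\hat d_n(X_i)=A_i$ without changing the value of its policy. The weighted sample mean $n^{-1}\sum_i2Y_i1_{A_i=\hat d_n(X_i)}$ is then $2\bar Y$, whatever that value is. For the constant policy $\hat d_n\equiv A_1\cdots A_n$, the leave-one-out version of this mean is always $2\bar Y$ or $0$.

Classification is a special case. Given a label $\Lambda=\pm1$, draw a fair coin $A$ and put $Y=1_{A=\Lambda}$. The record determines $\Lambda$, and $V(d)=P(d(X)=\Lambda)$. Thus Theorems 1 and 2 estimate the accuracy of an arbitrary trained classifier from its training sample and unlabeled inputs. Condition (A3) holds if $P(\Lambda=1|X)$ is bounded away from zero and one.

The lower bounds involve only simple policies. When the coordinates of the profile are independent signs, the policies in Theorems 3 and 4 can be taken to be threshold policies $\operatorname{sign}X(\hat\tau)$ at a single estimated location.

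## 6. Discussion

With bounded outcomes and unlabeled profiles, every estimated policy can be assessed from its own training outcomes at almost all sample sizes. Under a noise condition, a learner that can be rerun can be assessed at every large sample size. Theorem 3 shows that root-$n$ intervals do require a restriction on the learner or on the outcome model.

The constants in our bounds are conservative, and the intervals are too wide for trials of ordinary size. An investigator who is free to withhold about $\varepsilon^{-2}$ outcomes can assess the policy fitted to the remaining patients with accuracy $\varepsilon$. Our results quantify the worst-case cost of assessing the policy fitted to all the patients. The interval (3.5) also requires a stopping time that is independent of the data, and its coverage is averaged over that time.

We have not determined the optimal rate at a fixed sample size under (A3). Theorems 2 and 3 place it between $n^{-1/4}$ and $n^{-1/8}$.

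Theorem 4 limits any extension to multi-stage treatment. Consider a two-stage trial with an uninformative first stage and a second stage as in that theorem. Unlabeled baseline profiles say nothing about the second-stage profiles, so the bound applies with $M=0$. Assessing arbitrary multi-stage policies therefore requires additional information on the intermediate profiles.

## Appendix: Assumptions and Proofs

**Assumptions.**

(A1) The records $Z_1,Z_2,\dots$ are i.i.d. from $P$. The treatment is uniform on $\{-1,1\}$ and independent of $X$, and $0\le Y\le1$.

(A2) The unlabeled profiles are i.i.d. from $P_X$ and independent of the records. For each $j$, the policy $\hat d_j$ is independent of the collection consisting of $(Z_i)_{i>j}$ and $X'_1,\dots,X'_b$.

(A3) $P_0\ll P$ and $\int(dP_0/dP-1)^2\,dP\le\kappa$.

Policies are jointly measurable in the profile and the data. The indices $j_r$ and $J$ are drawn independently of everything else.

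**Proof of Theorem 1.** Put $L=b\varepsilon^2/40=2b\eta^2/5$. If $L<1$ the bound is trivial, so assume $L\ge1$. Let $F^*(l,a)=Q(X_l',a)$, and for $j\in B_r$ put

$$e_j=\langle F^*-F_r,\phi_{\hat d_j}\rangle,\qquad \zeta_j=\langle F^*,\phi_{\hat d_j}\rangle-V(\hat d_j).$$

Then $\hat V_j-V(\hat d_j)=\zeta_j-e_j$. By (A2) and Hoeffding's inequality,

$$\mathrm P(|\zeta_j|>\eta)\le2e^{-2b\eta^2}=2e^{-5L}\le0.1e^{-L}.$$

It remains to bound $\sum_{j\le n}\mathrm P(|e_j|>3\eta)$.

By (2.2), $E\|F^*-F_1\|^2\le2\rho^2$. If $b>n$, then $|e_j|\le\|F^*-F_1\|$ for all $j\le n$, and Markov's inequality bounds the sum by $4b\rho^2/\varepsilon^2$.

Now suppose $b\le n$, and let $\bar r=\lceil n/b\rceil$. Continue the trial beyond $n$ with fresh records and constant policies. This does not affect $\hat V_1,\dots,\hat V_n$.

Fix $r\le\bar r$, and write $d=\hat d_{j_r}$, $e=e_{j_r}$ and $\nu_r=\tilde V_r-\langle F^*,\phi_d\rangle$. Put $e'=e-\psi(e+\nu_r)$. Since $\|\phi_d\|=1$, (2.3) gives

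$$\|F^*-F_r\|^2-\|F^*-F_{r+2}\|^2=e^2-e'^2.$$

We always have $|e'|\le\eta+|\nu_r|$. If $|\nu_r|\le\eta$, then $\psi(e+\nu_r)$ lies between $0$ and $e$, so $|e'|\le\min(|e|,2\eta)$. In either case,

$$e^2-e'^2\ge5\eta^2\,1_{|e|>3\eta}-4\nu_r^2\,1_{|\nu_r|>\eta}. \tag{A.1}$$

Given $j_r$ and $d$, the variable $\nu_r$ is a difference of two independent averages of $b$ i.i.d. terms. Both have mean $V(d)$, and the terms lie in $[0,2]$ and $[0,1]$ respectively. Hoeffding's inequality gives $\mathrm P(|\nu_r|>u)\le2e^{-2bu^2/5}$. Integrating,

$$E\big[\nu_r^21_{|\nu_r|>\eta}\big]\le2\eta^2(1+1/L)e^{-L}\le4\eta^2e^{-L}.$$

Sum (A.1) over $r\le\bar r$. The left side telescopes separately over odd and even $r$, so

$$5\eta^2\sum_{r\le\bar r}\mathrm P(|e_{j_r}|>3\eta)\le4\rho^2+16\bar r\eta^2e^{-L}.$$

The index $j_r$ is uniform on $B_r$ and independent of $(e_j)_{j\in B_r}$. As $b\bar r\le2n$, it follows that

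$$\sum_{j\le n}\mathrm P(|e_j|>3\eta)\le b\sum_{r\le\bar r}\mathrm P(|e_{j_r}|>3\eta)\le\frac{64b\rho^2}{5\varepsilon^2}+\frac{32}{5}ne^{-L}.$$

Adding the bound for the $\zeta_j$ proves (3.1). ∎

**Proof of Theorem 2.** Because of the random numbering and orderings, we may regard $d_1,\dots,d_J$ as conditionally independent outputs of a learner that receives an unordered sample. Given $J$, the procedure and the policy $d_J$ then depend on $Z_{J+1},\dots,Z_n$ only through their unordered collection.

Consider a second experiment in which $Z_{J+1},\dots,Z_K$ are replaced by $Z^0_{J+1},\dots,Z^0_K$. Make these replacements one at a time. At each step, pool the record being replaced with $Z_{K+1},\dots,Z_n$, giving $n'=n-K+1\ge n/2$ records in random order.

After the replacement, the pool has density $n'^{-1}\sum_{i\le n'}(dP_0/dP)(z_i)$ with respect to $P^{n'}$. By (A3), this density has variance at most $\kappa/n'$. The step therefore changes the law of the pool by at most $\frac12\sqrt{\kappa/n'}\le\sqrt{\kappa/(2n)}$ in total variation. All other variables are independent of the pool. Hence the error probabilities in the two experiments differ by at most $K\sqrt{\kappa/(2n)}$.

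In the second experiment, the $j$th policy is fitted to

$$Z_1,\dots,Z_j,\quad Z^0_{j+1},\dots,Z^0_K,\quad Z_{K+1},\dots,Z_n.$$

This defines policies for all $j\le K$ without reference to $J$. They satisfy (A2) for the sequence $Z_1,\dots,Z_K$, continued with fresh records. Since $J$ is uniform and independent, the error probability in this experiment is at most $1/K$ times the right side of (3.1) with $K$ in place of $n$. ∎

**Proof of Theorem 3.** *The family.* Since $P_X$ has no atoms, there are functions $\xi_1,\xi_2,\dots$ such that the $\xi_t(X)$ are independent uniform signs. Put $\delta=20\varepsilon$, and let $m$ be the largest even integer not exceeding $\rho^2/\delta^2$. Then $m\ge100$, $m\ge\rho^2/(2\delta^2)$, $m\delta^2\le1/4$ and $\delta\le1/20$.

For a set $\tau$ of $m$ indices, let $P_\tau$ have binary outcomes with

$$Q_\tau(x,a)=\frac12+\frac a4\sin\Big(\delta\sum_{t\in\tau}\xi_t(x)\Big).$$

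Then $E(Q_\tau-1/2)^2\le m\delta^2/16\le\rho^2$. The value of the policy $\xi_t$ is

$$V(\xi_t)=\frac12+\frac14\sin\delta\,\cos^{m-1}\delta\;1_{t\in\tau}. \tag{A.2}$$

Since $\cos^{m-1}\delta\ge1-m\delta^2/2\ge7/8$, the two possible values differ by more than $2\varepsilon$.

*The prior.* Put $R=16(m+n\delta^2)$. Take the following independent variables:

- a Poisson process $\omega$ on $[-R,R]$ with intensity $e^h\,dh$;
- points $h_1,\dots,h_m$, each uniform on $[-R,R]$;
- an integer $k$, uniform on $\{0,\dots,m/2-1\}$.

Let $H=\omega\cup\{h_1,\dots,h_m\}$. Identify each $h\in H$ with its rank in $H$, so that $\xi_h$ is defined, and let $\tau=\{h_1,\dots,h_m\}$. For now we disclose $\mathcal I=(H,k,h_1,\dots,h_k)$ to both the learner and the estimator. Write $H'=H\setminus\{h_1,\dots,h_k\}$ and $m'=m-k>m/2$.

Fix $j\le n$, and let $D=(\mathcal I,Z_1,\dots,Z_j)$ and $U_i=A_i(2Y_i-1)$. The density of $\omega$ is proportional to $\prod_{h\in\omega}e^h$, while the $h_i$ have constant density. So the posterior probability that $\{h_{k+1},\dots,h_m\}$ equals a given $m'$-subset $\sigma$ of $H'$ is proportional to

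$$\prod_{h\in\sigma}e^{-h}\ \prod_{i=1}^j\Big[1+\frac{U_i}2\sin\Big(\delta\sum_{h\in\sigma\cup\{h_1,\dots,h_k\}}\xi_h(X_i)\Big)\Big]. \tag{A.3}$$

Call $(\xi_h(X_i))_{i\le j}$ the *column* of $h$. The experiment can be generated by giving each point an independent uniform column, and then drawing the $U_i$ from the columns of $h_1,\dots,h_m$. Let $\mathcal G$ consist of $k$, $\omega$, $h_1,\dots,h_{m-2}$, all the columns, and the $U_i$. In this description, the positions $h_{m-1}$ and $h_m$ are independent of $\mathcal G$, and they enter (A.3) only through the factors $e^{-h}$.

For distinct $h,h'\in H'$, put $q(h)=\mathrm P(h\in\tau|D)$ and $q(h,h')=\mathrm P(h,h'\in\tau|D)$. Both are positive. By exchangeability,

$$\mathrm P(h_m=h|D)=\frac{q(h)}{m'},\qquad \mathrm P(h_{m-1}=h,\,h_m=h'|D)=\frac{q(h,h')}{m'(m'-1)}. \tag{A.4}$$

*The learner.* Let $\hat h$ maximize $q(h)$ over those $h\in H'$ with $q(h)\le1/2$. Put $\hat d_j=\xi_{\hat h}$ and $\hat q_j=q(\hat h)$. If there is no such point, put $\hat d_j=\xi_1$ and $\hat q_j=0$. Unlabeled profiles are independent of $(\tau,D)$. So, by (A.2), every estimator has posterior probability at least $\hat q_j$ of an error greater than $\varepsilon$.

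For $m/R\le\lambda\le1/8$, let

$$S_\lambda=\#\{h\in H':h\le R/2,\ \lambda\le q(h)\le2\lambda\},\qquad \mu=\frac m{\lambda R}\le1.$$

Lemmas A.1 and A.2 below show that $ES_\lambda\ge c\mu$ and $E[S_\lambda(S_\lambda-1)]\le C\mu$. By the Cauchy–Schwarz inequality,

$$\mathrm P(\hat q_j\ge\lambda)\ge\mathrm P(S_\lambda>0)\ge\frac{(ES_\lambda)^2}{ES_\lambda+C\mu}\ge c\mu.$$

Integrating over $\lambda$ gives

$$E\hat q_j\ge c\,\frac mR\log\frac R{8m}=c\,\frac{\log(2+2s')}{16(1+s')},\qquad s'=\frac{n\delta^2}m.$$

Since $s\le s'\le2\cdot20^4s$, this is at least $c\log(2+s)/(1+s)$.

The bound holds for each $j\le n$, and hence for $E\hat q_N$. Choose a value of $\mathcal I$ at which $E(\hat q_N|\mathcal I)$ is at least this large. That value determines a learner and a prior on finitely many $P_\tau$. The maximum error probability is at least its average under this prior. ∎

**Lemma A.1.** *For $m/R\le\lambda\le1/8$, we have $ES_\lambda\ge c\mu$.*

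**Proof.** By (A.3), the odds $q(h_m)/(1-q(h_m))$ equal $e^{G-h_m}$, where $G\in(-\infty,\infty]$ is independent of $h_m$. We first show that

$$\mathrm P(-R\le G\le R/4)\ge1/2. \tag{A.5}$$

If $G<-R$, then $q(h_m)<1/2$. Thus, by (A.4),

$$\tfrac12\mathrm P(G<-R)\le\mathrm P\big(q(h_m)\le\tfrac12,\ h_m\le0\big)\le\frac2m\,E\sum_{h\in H',\,h\le0}(1-q(h)).$$

The last expectation is the mean number of points of $\omega$ in $[-R,0]$, which is less than one. So $\mathrm P(G<-R)\le4/m$.

For the other tail, let $\mathcal E=\{h_m\ge R/8,\ q(h_m)\ge1/2\}$. This event occurs whenever $G>R/4$ and $h_m\in[R/8,R/4]$, so $\mathrm P(G>R/4)\le16\,\mathrm P(\mathcal E)$.

Let $\mathrm P'$ be the law under which the $U_i$ are generated with the column of $h_m$ replaced by an unobserved independent copy. We keep $q$ as the function of the observations defined by (A.3). Given all the observed columns, the probabilities of $U_i=1$ under the two laws lie in $[1/4,3/4]$ and differ by at most $\delta/4$. Hence

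$$E'\big(d\mathrm P/d\mathrm P'\big)^2\le(1+\delta^2/3)^j\le e^{n\delta^2/3}.$$

Under $\mathrm P'$, the point $h_m$ and its column are independent of everything else. We apply Mecke's formula (Last and Penrose (2017, Theorem 4.1)),

$$\int Ef(h,\omega\cup\{h\})\,e^h\,dh=E\sum_{h\in\omega}f(h,\omega),\qquad f\ge0,$$

with the columns as marks and $f=(2R)^{-1}e^{-h}1_{h\ge R/8,\,q(h)\ge1/2}$. The left side is $\mathrm P'(\mathcal E)$. Since $\sum_hq(h)=m'$, at most $2m$ points have $q(h)\ge1/2$. So the right side is at most $(m/R)e^{-R/8}\le e^{-R/8}$.

The Cauchy–Schwarz inequality now gives $\mathrm P(\mathcal E)\le e^{n\delta^2/6-R/16}\le e^{-m}$. As $m\ge100$, (A.5) follows.

The condition $\lambda\le q(h_m)\le2\lambda$ says that $h_m$ lies in

$$\Big[G+\log\frac{1-2\lambda}{2\lambda},\ G+\log\frac{1-\lambda}{\lambda}\Big].$$

This interval has length at least $\log2$. On the event in (A.5) it is contained in $[-R,R/2]$, because $\log(1/\lambda)\le\log R\le R/4$. By (A.4),

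$$ES_\lambda\ge\frac m{4\lambda}\,\mathrm P\big(h_m\le R/2,\ \lambda\le q(h_m)\le2\lambda\big)\ge\frac m{4\lambda}\cdot\frac{\log2}{4R}.\qquad∎$$

**Lemma A.2.** *For $m/R\le\lambda\le1/8$, we have $E[S_\lambda(S_\lambda-1)]\le C\mu$.*

**Proof.** Write $h=h_{m-1}$, $h'=h_m$ and $\Gamma=q(h)q(h')/q(h,h')$. We first show that

$$E\Gamma\le2,\qquad E\log_+(1/\Gamma)\le2+4R/m. \tag{A.6}$$

The first bound holds because (A.4) gives $E(\Gamma|D)\le m'/(m'-1)$.

For the second we use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). For fixed $k$, let $I_k$ be the conditional mutual information of $h_{m-1}$ and $h_m$ given $H$, the records, and $h_1,\dots,h_k$. By (A.4), $I_k\ge E[\log(1/\Gamma)|k]$.

By exchangeability, $I_k$ is unchanged if $h_{m-1}$ is replaced by $h_{k+1}$. The chain rule then bounds $\sum_{k<m/2}I_k$ by the conditional entropy of $h_m$ given $H$. This entropy is at most

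$$E\log|H|\le\log(e^R+m)\le2R.$$

Averaging over $k$ gives $E\log(1/\Gamma)\le4R/m$. Since $\log_+(1/\Gamma)\le\log(1/\Gamma)+\Gamma$, (A.6) follows.

Now condition on $\mathcal G$, and regard the posterior probabilities as functions of the positions $(h,h')$. Let $\mathcal B$ be the set of pairs in $[-R,R/2]^2$ at which both $q(h)$ and $q(h')$ lie in $[\lambda,2\lambda]$. By (A.4),

$$E[S_\lambda(S_\lambda-1)]\le\frac{m^2}{4R^2}E\Psi,\qquad \Psi=\iint_{\mathcal B}\frac{dh\,dh'}{q(h,h')}. \tag{A.7}$$

To bound $\Psi$ we may assume that $\mathcal B$ is not empty. Consider the posterior probabilities that neither point, only $h$, only $h'$, or both points belong to $\tau$. On $\mathcal B$ the first is at least $1-4\lambda\ge1/2$. By (A.3), the four are therefore proportional to

$$1,\quad x,\quad y,\quad wxy,\qquad\text{where } x=x_0e^{-h},\ y=y_0e^{-h'},$$

and $x_0,y_0,w>0$ depend only on $\mathcal G$. With $W=1+x+y+wxy$, we have

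$$q(h)=\frac{x(1+wy)}W,\quad q(h')=\frac{y(1+wx)}W,\quad q(h,h')=\frac{wxy}W,\quad \Gamma=\frac{w^{-1}+W-1}W.$$

On $\mathcal B$ we have $1\le W\le2$, so both $x(1+wy)$ and $y(1+wx)$ lie in $[\lambda,4\lambda]$. For fixed $h'$, this confines $h$ to an interval of length $\log4$. It also gives

$$\frac\lambda{1+4\lambda w}\le y\le4\lambda,\qquad \frac1{q(h,h')}=\frac1{q(h)}\Big(1+\frac1{wy}\Big)\le\frac1\lambda\Big(1+\frac1{wy}\Big).$$

Integrating first over $h$ and then over $h'$, whose range has length at most $2R$, we obtain

$$\Psi\le\frac{\log4}\lambda\Big[\min\{2R,\log(4+16\lambda w)\}+4+\frac1{\lambda w}\Big]. \tag{A.8}$$

It remains to control $w$. Since $w$ does not depend on the positions, we can compare it with $\Gamma$ at whichever positions are convenient. We know that $W-1\le1$ at some point of $[-R,R/2]^2$. Hence $W-1\le e^{-R/4}$ throughout the square $[3R/4,R]^2$. On that square,

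$$\frac1{2w}\le\Gamma\le\frac1w+e^{-R/4},$$

so that $1/w\le2\Gamma$ and $\min(R/4,\log w)\le\log(2/\Gamma)$. The square has probability $1/64$ given $\mathcal G$. Therefore (A.8) implies

$$\Psi\le\frac C\lambda\,E\Big[1+\log_+\frac1\Gamma+\frac\Gamma\lambda\ \Big|\ \mathcal G\Big].$$

By (A.6), $E\Psi\le C\lambda^{-1}(R/m+1/\lambda)$. Substituting in (A.7) gives the bound $C(\mu+\mu^2)$, and $\mu\le1$. ∎

**Proof of Theorem 4.** By Borel isomorphism we may take $\mathcal X=\{-1,1\}^{\mathbb N}$. Put $\delta=5\varepsilon\le1/2$. Draw independent uniform signs $\theta_1,\theta_2,\dots$, and given these let the coordinates $X(t)$ be independent with means $\delta\theta_t$. The policy $x\mapsto x(t)$ has value $1/2+\delta\theta_t/4$, and the two possibilities differ by more than $2\varepsilon$.

The learner uses the first coordinate $\hat t$ for which $|\sum_{i\le N}X_i(\hat t)|\le1$. Such a coordinate exists almost surely. Given the records, the $\theta_t$ remain independent, and each value of $\theta_{\hat t}$ has probability at least $(1-\delta)/2\ge1/4$.

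The unlabeled profiles are informative about $\theta_{\hat t}$ only through their $M$ values at $\hat t$. Let $p_+$ and $p_-$ be the two possible distributions of these values. The Bayes error probability is at least

$$\frac14\sum\min(p_+,p_-)\ge\frac18\Big(\sum\sqrt{p_+p_-}\Big)^2=\frac18(1-\delta^2)^M\ge\frac18e^{-30M\varepsilon^2}.\qquad∎$$

**Proof of Corollary 1.** For the upper bound, take $Q_0\equiv1/2$, $\rho=1/2$ and

$$\varepsilon=\max\Big\{\varepsilon(n,\alpha),\ \sqrt{40\log(14/\alpha)/M}\Big\}.$$

Then $b(\varepsilon,\alpha)\le M$. Use (3.5) if $\varepsilon\le1$, and the interval $[0,1]$ otherwise.

For the lower bound, suppose that length $2\varepsilon$, with $\varepsilon\le1/400$, suffices for every learner. Apply Theorem 3 to the midpoint of the interval, with $2n$ in place of $n$ and $\rho=1/2$. This gives $c\log(2+s)\le\alpha(1+s)$, where $s=8n\varepsilon^4$.

It follows first that $1+s\ge c(\log2)/\alpha$. Substituting this into the logarithm shows that $s\ge c\alpha^{-1}\log(1/\alpha)$ when $\alpha_0$ is small enough. Theorem 4 gives $30M\varepsilon^2\ge\log(1/(8\alpha))$. These two inequalities bound $\varepsilon$ below by a constant multiple of (1.1). ∎
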